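# Heavy-tailed Bandits are Equivalent to Corrupted Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heavy-tailed noise and adversarial corruption are usually treated as separate threats to a bandit learner. We prove that they are equivalent. Take any finite class of reward functions, and assume only that the variances of the collected rewards sum to at most $\Lambda$. At high confidence $1-\delta$, the minimax regret equals the value of a noiseless game in which an adversary may alter the rewards by a total of $\sqrt{\Lambda\log(1/\delta)}$, up to constant factors and an additive logarithm. Both reductions are black-box. A learner that tolerates the noise already tolerates the corruption, and a one-pass Catoni filter turns any corruption-robust learner into one that tolerates the noise. The equivalence extends to infinite variance, to per-round moment bounds and to unknown budgets. For convex classes on a fixed action set, it holds up to logarithms at constant confidence, with no covering number. As one consequence, under second moments alone, the optimal variance-dependent regret is linear in the eluder dimension.

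## 1 Introduction

Consider a contextual bandit whose mean reward lies in a class $\mathcal F$ of size $N$ and eluder dimension $d$. Let $\Lambda=\sum_t\sigma_t^2$ be the total variance of the collected rewards, and let $\iota=\log(2N/\delta)$.

Ye et al. (2025) showed that Catoni's estimator removes the polynomial dependence of the regret on the reward range. Their leading term is $\sqrt{d\Lambda\iota}$ when every $\sigma_t$ is revealed. When the variances are hidden it is $d\sqrt{\Lambda\iota}$, under an additional fourth-moment condition. They ask whether this dependence on $d$ can be improved, and whether the approach can also handle adversarial corruption.

A separate literature lets an adversary shift the rewards by a total of $C$ (Lykouris et al., 2018). If the adversary sees the action first, this costs regret of order $dC$ (Bogunovic et al., 2021; He et al., 2022; Ye et al., 2023). At $C=\sqrt{\Lambda\iota}$, that is exactly the bound for hidden variances. We show that this agreement holds class by class, and for the minimax regrets themselves.

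Neither model contains the other. Unit-variance noise can have total absolute size $T$, far above the budget $\sqrt{T\iota}$, and corruptions need not have mean zero. In batch estimation from i.i.d. data, robustness to adversarial contamination is in fact strictly stronger than robustness to heavy tails (Cherapanamjeri and Lee, 2024). Recent linear and generalized linear bandit algorithms handle corruption together with heavy-tailed or heteroskedastic noise (Tani and Futami, 2026; Kim et al., 2026). We know of no earlier equivalence between the two models. Appendix A discusses further related work.

**Table 1.** Regret for means in $[-1,1]$. All rows but the last omit logarithmic factors. $V(C)$ is the value of the noiseless corruption game for the given class.

| Result | Noise | Learner is told | Regret |
|---|---|---|---|
| Catoni-OFUL (Ye et al., 2025) | finite variances | every $\sigma_t$ | $\sqrt{d\Lambda\iota}+d\iota$ |
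| Pacchiano (2024); Jia et al. (2024) | range $R$ | $R$ | $d\sqrt{\Lambda\iota}+Rd\iota$ |
| VACB (Ye et al., 2025) | $\sigma_t\le\sigma$, $\mathrm{Var}[\eta_t^2]\le c\sigma_t^2$ | $c,\sigma$ | $d\sqrt{\Lambda\iota}+(\sqrt c+\sigma)d\iota^{3/4}$ |
| Ye et al. (2023) | sub-Gaussian, plus corruption | $C$ | $\sqrt{dT\iota}+dC$ |
| **Corollary 1** | finite variances, plus corruption | bounds on $\Lambda,C$ | $d\sqrt{\Lambda\iota}+dC+d\iota$ |
| **Theorem 3**, every finite class | finite variances | a bound on $\Lambda$ | $\Theta\big(V(\sqrt{\Lambda\iota})\big)\pm O(\iota)$, for $\delta\le N^{-3}$ and $\Lambda\ge\iota$ |

### 1.1 Our contributions

- **Reductions in both directions.** Mean-zero noise can imitate any corrupting adversary (Theorem 1). Conversely, a filter converts the noise into a corruption of comparable size (Theorem 2). It uses one scale parameter and solves no saddle-point problem.
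- **The minimax regret of every finite class.** At high confidence, heavy-tailed regret is given up to constants by a deterministic game (Theorem 3). A bound on each variance corresponds to an $\ell_2$ corruption budget, and a bound on their sum to an $\ell_1$ budget. This accounts for the difference between $\sqrt d$ and $d$.
- **Convex classes.** With $K$ fixed actions, $\log N$ can be replaced by $\log K$ (Theorem 4), so the equivalence covers nonparametric classes.
- **Unknown budgets.** A second filter needs no information about the noise (Theorem 5). Adapting to unknown tails is therefore equivalent to adapting to unknown corruption.

## 2 Preliminary

**Notations.** Let $[n]=\{1,\dots,n\}$, $\ell=\log(1/\delta)$ and $\iota=\log(2N/\delta)$. Norms of sequences are unnormalized.

Fix a horizon $T$, a countable set $\mathcal X$, a family $\mathbb X$ of finite decision sets in $\mathcal X$, and a class $\mathcal F$ of functions $\mathcal X\to[-L,L]$. Unless stated otherwise, $\mathcal F$ is finite, of size $N\ge2$.

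The environment fixes $f^\star\in\mathcal F$. In round $t$ it chooses $\mathcal X_t\in\mathbb X$, possibly depending on the past. The learner draws $x_t\in\mathcal X_t$ from a distribution determined by what it has seen, and observes $y_t$. Its regret after $n$ rounds is
$$R_n=\sum_{t\le n}\Big(\max_{x\in\mathcal X_t}f^\star(x)-f^\star(x_t)\Big).$$
The expectation $\mathbb E_t$ conditions on everything that precedes the noise of round $t$, including $x_t$ and the environment's private choices.

**Definition 1 (Heavy-tailed environment).** Let $p\in(1,2]$ and $r\in[p,\infty]$. In $\mathrm{Heavy}_{p,r}(B)$, we have $y_t=f^\star(x_t)+\eta_t$ with $\mathbb E_t\eta_t=0$. The moments $\nu_t=(\mathbb E_t|\eta_t|^p)^{1/p}$ are hidden and satisfy $\|\nu\|_r\le B$ almost surely.

As in Ye et al. (2025), only the played actions are charged. The noise may have any range.

**Definition 2 (Corrupted environment).** In $\mathrm{Corrupt}_s(C)$, we have $y_t=f^\star(x_t)+c_t$, where $c_t$ is chosen after $x_t$ and $\|c\|_s\le C$. There is no noise.

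Throughout, the exponents are linked by
$$\frac1q=1-\frac1p,\qquad \frac1s=\frac1q+\frac1r. \tag{1}$$
The main case is $p=r=2$ and $B=\sqrt\Lambda$, for which $s=1$. A common bound $B^2$ on all variances is the case $p=2$, $r=\infty$, for which $s=2$.

Let $\mathsf H_\delta(B)$ be the infimum of all $u$ for which some learner has $\mathbb P(R_T>u)\le\delta$ throughout $\mathrm{Heavy}_{p,r}(B)$. Define $\mathsf C_\delta(C)$ in the same way for $\mathrm{Corrupt}_s(C)$. Let $V(C)$ be the minimax regret of deterministic learners in $\mathrm{Corrupt}_s(C)$.

An environment that overspends its corruption budget can be made legal by turning truthful just before it would do so. Regret never decreases. Hence a learner with guarantee $(u,\delta)$ in $\mathrm{Corrupt}_s(C)$ satisfies, under arbitrary corruptions,
$$\mathbb P\big(\exists n\le T:\ R_n>u\ \text{ and }\ \|(c_1,\dots,c_n)\|_s\le C\big)\le\delta. \tag{2}$$

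**Definition 3 (Eluder dimension; Russo and Van Roy, 2013).** A sequence $x_1,\dots,x_n$ is $\epsilon$-independent if for each $i$ there are $f,f'\in\mathcal F$ with $\sum_{j<i}(f-f')(x_j)^2\le\epsilon^2$ and $|(f-f')(x_i)|>\epsilon$. We let $d\ge1$ bound the length of such sequences for all $\epsilon\ge L/T$.

## 3 Bandits with a Known Moment Budget

### 3.1 Lower Bound

**Theorem 1.** Let $\mathcal F$ be any class and let $\lambda>0$. For every environment in $\mathrm{Corrupt}_s(B\lambda^{1/q}/2)$, there is one in $\mathrm{Heavy}_{p,r}(B)$ with the same $f^\star$ such that
$$\mathbb P_{\rm heavy}(E)\ge e^{-\lambda}\,\mathbb P_{\rm corrupt}(E)$$
for every learner and every event $E$ determined by the interaction. In particular,
$$\mathsf C_{e^\lambda\delta}(B\lambda^{1/q}/2)\le\mathsf H_\delta(B).$$

The noise usually equals the adversary's corruption, and a rare spike of the opposite sign restores the zero mean. The learner is unchanged, so every algorithm with a guarantee for this noise model is already corruption-robust. The proof is in Appendix B.1.

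### 3.2 Upper Bound

**Catoni influence function.** We use $\Psi=\operatorname{arcsinh}$, which belongs to the family of Catoni (2012). It satisfies
$$e^{\pm\Psi(z)}=1\pm z+h(z),\qquad h(z)=\sqrt{1+z^2}-1\le\min\{z^2/2,|z|\}\le|z|^p. \tag{3}$$

**Algorithm.** The filter sits between the environment and an arbitrary learner $\mathsf A$. We allow corruption of size $C$ on top of the noise.

> **Algorithm 1: Catoni Filter**
>
> Set $\bar C=\max\{B\iota^{1/q},\,C,\,2L\iota^{1/s}\}$ and $\theta=\iota^{1/s}/(60\bar C)$. Let $w_1$ be uniform on $\mathcal F$. For $t=1,\dots,T$:
>
> 1. Pass $\mathcal X_t$ to $\mathsf A$, play its action $x_t$, and observe $y_t$.
> 2. Give $\mathsf A$ the reward $\hat y_t\in\arg\min_v\sum_fw_t(f)|f(x_t)-v|^s$.
> 3. Let $D_t(f)=\theta(f(x_t)-\hat y_t)$ and $g_t(f)=\operatorname{sign}(D_t(f))|D_t(f)|^{s-1}$.
> 4. Let $Z_t(f)=\theta\,g_t(f)\big(y_t-\tfrac12(f(x_t)+\hat y_t)\big)$, and set $w_{t+1}(f)\propto w_t(f)e^{\Psi(Z_t(f))}$.

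The optimality of $\hat y_t$ gives
$$\sum_fw_t(f)g_t(f)=0. \tag{4}$$
For $s=1$, $\hat y_t$ is a weighted median, and we choose $\operatorname{sign}(0)\in[-1,1]$ so that (4) holds. For $s=2$, $\hat y_t$ is a weighted mean, and $-Z_t(f)$ is a multiple of the excess squared loss of $f$ over $\hat y_t$. This follows the principle of Ye et al. (2025) that excess losses are the right quantities to robustify. In both cases a round of the filter takes $O(N)$ operations.

**Theorem 2.** Let $y_t=f^\star(x_t)+\eta_t+c_t$, where $\eta$ is as in Definition 1, $\|c\|_s\le C$, and $c_t$ may depend on $\eta_t$. For any learner $\mathsf A$, with probability at least $1-\delta$,
$$\Big(\sum_{t\le T}|\hat y_t-f^\star(x_t)|^s\Big)^{1/s}\le600\,\bar C.$$
In particular, $\mathsf H_{\delta+\delta'}(B)\le\mathsf C_{\delta'}(600\bar C)$ for all $\delta'\ge0$, where $\bar C$ is computed with $C=0$.

**Remark 1.** For an infinite class, run the filter on a $\upsilon$-cover in the supremum norm. The approximation error is one more corruption, of size at most $\upsilon T^{1/s}$.

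**Remark 2.** Theorems 1 and 2 use neither the form of the regret nor the way decision sets arise. Taking $x_t$ to be a state-action pair, they apply to any family of Markov decision processes with mean rewards in $\mathcal F$, with no assumption on the transitions.

### 3.3 The Equivalence

The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $s$.

**Theorem 3.** The following hold for every finite class, every family $\mathbb X$ and every horizon.

**(a)** If $\delta\le N^{-3}$ and $B\ge L\ell^{1/r}$, then
$$V\big(\tfrac13B\ell^{1/q}\big)\le\mathsf H_\delta(B)\le V\big(2400\,B\ell^{1/q}\big),\qquad\text{and}\qquad \mathsf H_\delta(B)+L\ell\ \asymp\ V\big(B\ell^{1/q}\big)+L\ell.$$

**(b)** For every $\delta$, if $B\ge L\iota^{1/s}$, then
$$\mathsf C_{e\delta}(B/2)\le\mathsf H_\delta(B)\qquad\text{and}\qquad\mathsf H_{4\delta}(B)\lesssim\iota^{s/q}\big(\mathsf C_\delta(B/2)+L\ell\big).$$

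**(c)** If $p=2$ and $r=\infty$, part (a) also holds with $\mathsf H_\delta(B)$ replaced by the minimax regret under independent $\mathcal N(0,B^2)$ noise.

Requiring $\delta\le N^{-3}$ changes $\log(N/\delta)$ by at most a constant factor, so part (a) covers the regime of the usual confidence-set bounds.

The theorem shows that all noise models with the same value of $1/p-1/r$ lead to the same game. In particular, a budget on the sum of $p$-th moments gives the $\ell_1$ game for every $p$. Part (c) shows that, in this regime and with each variance bounded, heavy tails cost only a constant factor over Gaussian noise.

**Remark 3 (The factor in (b) is needed).** Let $p=r=2$. Take $m$ contexts, where context $j$ has two actions with means $\pm\Delta v_j$, for $v\in\{\pm1\}^m$ and $\Delta=\sqrt{m\Lambda}/T$. Let $T\ge m^{3/2}$ be a multiple of $m$.

Falsifying a sign costs at least $\Delta$, so majority voting gives $V(\sqrt\Lambda)\le4\sqrt\Lambda+2m\Delta\le6\sqrt\Lambda$.

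Now draw $v$ uniformly, cycle through the contexts, and add $\mathcal N(0,\Lambda/T)$ noise. Every action is wrong with probability at least $\mathbb P(\mathcal N(0,1)>1)>0.15$. Since $R_T\le2\sqrt{m\Lambda}$, this gives $\mathsf H_{1/10}(\sqrt\Lambda)\ge0.1\sqrt{\Lambda\log_2N}$.

For convex classes on a fixed action set, the size of the class disappears.

**Theorem 4.** Let $\mathcal X_t=[K]$ in every round, and let $\mathcal F\subseteq[-L,L]^K$ be convex and compact. If $r=p$, $B\ge L\sqrt T$ and $\delta\le1/11$, then
$$\mathsf C_{1/4}(B/2)\ \le\ \mathsf H_\delta(B)\ \lesssim\ \sqrt{\log(KT/\delta)}\,\log(2T)\,\big(\mathsf C_{1/4}(B/2)+B\big).$$

Examples are Lipschitz, Hölder and concave functions, and balls of a kernel space, restricted to a grid. The grid size enters only through its logarithm.

The reductions also give explicit rates.

**Corollary 1 (Eluder dimension).** In the setting of Theorem 2, there is a learner that achieves, with probability at least $1-\delta$,
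$$R_T\le1200\,\bar C\,d^{\max\{1/2,\,1/s\}}\,T^{1-1/s}\log(2T)+3Ld.$$
Conversely, let $d\ge4$ and $\delta<1/4$. There is a class of $d$ functions, with eluder dimension at most $d$, for which
$$\mathsf H_\delta(B)\ge\tfrac1{12}\min\big\{LT,\ d^{1/s}T^{1-1/s}B\ell^{1/q}\big\}.$$

For a total variance budget, the upper bound is $O\big(d(\sqrt{\Lambda\iota}+C+L\iota)\log(2T)\big)$. It needs no fourth moment and no reward range, and its linear dependence on $d$ is necessary.

**Corollary 2 (Few actions).** Let $p=r=2$, and let all decision sets have at most $K\ge2$ actions. Then
$$\mathsf H_{3\delta}(\sqrt\Lambda)\lesssim\sqrt{KTL\,(\sqrt{\Lambda\iota}+L\iota)}.$$
If $\delta\le(KT)^{-3}$ and $L\le\sqrt{\Lambda\ell}/3\le LT/(16K)$, there is a class with $N\le KT$ for which $\mathsf H_\delta(\sqrt\Lambda)\gtrsim\sqrt{KTL}\,(\Lambda\ell)^{1/4}$.

Thus, if only the average variance is bounded by a constant, the worst-case regret is $\widetilde\Theta(T^{3/4})$ even with two actions.

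### 3.4 Proof Sketch

**Part I: Filtering.** Each function bets on which side of $\hat y_t$ the reward will fall. By (4) the bets cancel, so the total weight grows only through the second-order term $h$. The true function gains an amount proportional to $|D_t(f^\star)|^s$ in expectation. Its share of the weight cannot grow by more than a factor $N$, which bounds the total error.

**Part II: Removing randomness and constants.** Theorems 1 and 2 place $\mathsf H_\delta$ between two corruption games. Two lemmas close the gap between them.

**Lemma 1.** If $\delta<1/N$, then $\mathsf C_\delta(C)=V(C)$.

**Lemma 2.** Let $C'\ge C>0$, $\lambda>0$ and $\gamma=\lambda(2L/C)^s$. Then, for all $\delta\ge0$,
$$\mathsf C_{\delta+2e^{-\lambda}}(C')\le2e^{1+\gamma}(C'/C)^s\big(\mathsf C_\delta(C)+2L\lambda\big).$$

**Part III: Convex classes.** For a target reward $v$, the bettors are the $K$ convex sets $\{f:f(j)\ge v\}$. Simulating a corruption-robust learner yields an action distribution that either nearly earns $v$ or lets the correct set profit. A binary search over $v$ completes the proof.

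Full proofs are in Appendix B.

## 4 Bandits with an Unknown Moment Budget

We now take $r=p$, so that $s=1$. The learner knows none of $p$, $B$ and $C$.

### 4.1 Algorithm

Let $\psi(z)=\max\{-1,\min\{1,z\}\}$ and $\iota'=\log(2N\log_2(2T)/\delta)$. Call the numbers $L,2L,4L,\dots$ *levels*. The filter chooses its level from the clipped squares of its own residuals, so it never has to estimate a variance.

> **Algorithm 2: Moment-Agnostic Filter**
>
> For $t=1,\dots,T$, let $\mathsf A$ choose $x_t$, and then:
>
> 1. Let $M_t$ be the smallest level $M$ with $\sum_{i<t}\psi(\xi_i/M)^2\le12\iota'$.
> 2. If $t=1$ or $M_t>M_{t-1}$, reset $w_t$ to be uniform.
> 3. Give $\mathsf A$ a $w_t$-weighted median $\hat y_t$ of the values $f(x_t)$. Let $g_t(f)=\operatorname{sign}(f(x_t)-\hat y_t)$, with ties set so that (4) holds.
> 4. Observe $y_t$, let $\xi_t=y_t-\hat y_t$, and set $w_{t+1}(f)=w_t(f)\big(1+\tfrac12g_t(f)\psi(\xi_t/M_t)\big)$.

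### 4.2 Analysis

**Theorem 5.** Let $y_t=f^\star(x_t)+\eta_t+c_t$, with $\mathbb E_t\eta_t=0$ and arbitrary $c_t$. With probability at least $1-\delta$, simultaneously for all $n\le T$ and $p\in(1,2]$,
$$\sum_{t\le n}|\hat y_t-f^\star(x_t)|\le132\max\Big\{\Big(\sum_{t\le n}\mathbb E_t|\eta_t|^p\Big)^{1/p}(\iota')^{1/q},\ \sum_{t\le n}|c_t|,\ 32L\iota'\Big\}.$$

The proof is in Appendix C. Combining this with (2), and applying Theorem 1 with $\lambda=\ell/2$, transfers whole regret curves between the models.

**Corollary 3.** Let $\Phi$ be nondecreasing.

1. Suppose one learner has regret at most $\Phi(C)$ with probability $1-\delta$ in $\mathrm{Corrupt}_1(C)$, for every $C$. Behind Algorithm 2, it has regret at most $\Phi\big(132\max\{B(\iota')^{1/q},32L\iota'\}\big)$ with probability $1-2\delta$ in $\mathrm{Heavy}_{p,p}(B)$, for every $p$ and $B$.
2. Suppose one learner has regret at most $\Phi(B)$ with probability $1-\delta$ in $\mathrm{Heavy}_{p,p}(B)$, for some $p$ and every $B$. Then it has regret at most $\Phi(3C/\ell^{1/q})$ with probability $1-\sqrt\delta$ in $\mathrm{Corrupt}_1(C)$, for every $C$.

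**Remark 4.** Limits on adaptation were found separately for corruption (He et al., 2022) and for heavy tails (Genalti et al., 2024). In our model one example gives both. Take one arm of mean $0$ and one of mean $\pm L$. Suppose a learner has regret at most $u$ with probability $1/2$ when rewards are exact. Reporting $-L$ in place of $L$ then forces regret $LT-u$ with probability $1/2$, at a cost of $2u$. By Theorem 1, noise with $\sqrt\Lambda\le4u$ does the same with probability $1/(2e)$. So the bound on $\Lambda$ in Corollary 1 cannot be dropped without some other assumption.

## 5 Conclusion

A moment budget on the collected rewards acts on a bandit learner like a corruption budget of size $B\log^{1/q}(1/\delta)$. Algorithms and lower bounds pass between the two models in both directions. At high confidence, a deterministic game gives the minimax regret of every finite class.

Three limitations remain:

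- At constant confidence the general reduction loses a power of $\log N$. Remark 3 shows that this is necessary, but it can be wasteful for a particular class.
- The noise in our lower bound violates the fourth-moment condition of Ye et al. (2025) with bounded constants. It does not decide the dependence on $d$ under that condition.
- The filters enumerate the class, and we make no claim about the cost of computing $V$.

## A Notation Table and Additional Related Works

| Notation | Description |
|---|---|
| $L$, $N$, $d$ | Bound on the means, class size, eluder dimension |
| $p$, $r$, $B$ | Moment order, norm across rounds, moment budget |
| $s$, $C$ | Corruption norm, corruption budget |
| $\mathsf H_\delta$, $\mathsf C_\delta$, $V$ | Minimax regrets: heavy-tailed, corrupted, and corrupted with deterministic learners |
| $\psi$, $\rho$ | Clipping to $[-1,1]$, and $\rho(z)=\min\{z^2,\lvert z\rvert\}$ |

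**Betting and online prediction.** Weighted medians with multiplicative updates go back to Horstein (1963). Paes Leme et al. (2022) use related updates against corruption. Choosing a forecast that neutralizes all bets is the idea of defensive forecasting (Vovk et al., 2005). Our linear updates are those of Prod (Cesa-Bianchi et al., 2007), and Catoni supermartingales appear in Wang and Ramdas (2023). Li and Jun (2025) and Li et al. (2026) use betting to obtain variance-dependent absolute-error bounds in batch regression.

**From estimation to decisions.** Online predictors have been converted into confidence sets (Abbasi-Yadkori et al., 2012) and into decision rules (Foster and Rakhlin, 2020; Foster et al., 2021). The minimax step in Theorem 4, and the appearance of $\log K$ for convex classes, follow exploration by optimization (Lattimore and György, 2021; Foster et al., 2022).

**Lower bounds and corruption.** Rare spikes are the standard source of heavy-tailed lower bounds (Bubeck et al., 2013). Theorem 1 uses them to reproduce an arbitrary adaptive adversary. The game $V$ is a regret version of searching with lies (Pelc, 2002). The subsampling in Lemma 2 comes from Lykouris et al. (2018). The bucket argument in Corollary 1 is that of Russo and Van Roy (2013), and Liu et al. (2022) give an $\ell_1$ version.

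## B Proofs for a Known Moment Budget

### B.1 Proof of Theorem 1

Let $C=B\lambda^{1/q}/2$. The heavy-tailed environment runs the corrupting one internally. When the latter proposes $c_t$, put $z_t=\lambda|c_t/C|^s$, so that $\sum_tz_t\le\lambda$. If $c_t=0$, set $\eta_t=0$. Otherwise set
$$\eta_t=\begin{cases}c_t&\text{with probability }1/(1+z_t),\\-c_t/z_t&\text{with probability }z_t/(1+z_t).\end{cases}$$
Call the second outcome a spike. After the first spike, use zero noise and any legal decision sets.

The noise has mean zero. Since $z^{p-1}\le1+z$ for $z>0$,
$$\nu_t^p=|c_t|^p\,\frac{1+z_t^{1-p}}{1+z_t}\le2|c_t|^pz_t^{1-p}.$$
By (1), $\nu_t\le2|c_t|z_t^{-1/q}=2C\lambda^{-1/s}z_t^{1/r}$. Therefore $\|\nu\|_r\le2C\lambda^{1/r-1/s}=B$, including when $r=\infty$.

Couple the two interactions so that they agree until the first spike. Given the entire corrupted interaction, the probability of no spike is $\prod_t(1+z_t)^{-1}\ge e^{-\lambda}$. ∎

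### B.2 Proof of Theorem 2

Let $b=1/60$, and write
$$\kappa_t(f)=|D_t(f)|^s,\qquad\kappa_t^\star=\kappa_t(f^\star),\qquad\bar\kappa_t=\sum_fw_t(f)\kappa_t(f),\qquad\chi_t=|\theta c_t/b|^s.$$
Let $m_t=\iota(\nu_t/B)^r$ if $r<\infty$, and $m_t=0$ if $r=\infty$. The budgets and the choice of $\theta$ give
$$\kappa_t(f)\le|D_t(f)|\le b,\qquad\sum_tm_t\le\iota,\qquad\sum_t\chi_t\le\iota.$$
They also give $\theta\nu_t\le b\,m_t^{1/r}$ if $r<\infty$, and $\theta\nu_t\le b$ if $r=\infty$.

**Part I: One round without corruption.** Drop the index $t$. We have $Z(f)=Z^0(f)+g(f)\theta c$, where
$$Z^0(f)=g(f)\theta\eta+\omega(f),\qquad\omega(f)=g(f)D(f^\star)-\kappa(f)/2.$$
Since $|g(f)D(f^\star)|\le\max\{\kappa(f),\kappa^\star\}\le b$, we get $\omega(f)^2\le\frac94b(\kappa(f)+\kappa^\star)$.

By (1), $(s-1)p=s(1-p/r)$. Hence $|g(f)|^p\le\kappa(f)^{1-p/r}$, with $0^0=1$, and
$$\mathbb E_t|g(f)\theta\eta|^p\le b\max\{\kappa(f),m\}.$$

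The function $h$ is convex and $h(2z)\le4h(z)$, so $h(z+z')\le2h(z)+2h(z')$. With (3), this gives
$$\mathbb E_th(Z^0(f))\le2b(\kappa(f)+m)+\tfrac94b(\kappa(f)+\kappa^\star)\le\frac{\kappa(f)+\kappa^\star+m}{12}. \tag{5}$$

Let $A=\sum_fw(f)e^{\Psi(Z(f))}$, and define $A^0$ in the same way from $Z^0$. By (3) and (4),
$$A=1-\frac{\bar\kappa}2+\sum_fw(f)h(Z(f)),\qquad A^0=1-\frac{\bar\kappa}2+\sum_fw(f)h(Z^0(f))\ge\frac12.$$
Let $G=e^{-\Psi(Z^0(f^\star))}$. Since $\mathbb E_tZ^0(f^\star)=\kappa^\star/2$, equations (3) and (5) yield
$$\mathbb E_tA^0\le\exp\Big(-\frac{5\bar\kappa}{12}+\frac{\kappa^\star+m}{12}\Big),\qquad\mathbb E_tG\le\exp\Big(-\frac{\kappa^\star}3+\frac m{12}\Big). \tag{6}$$

**Part II: Adding the corruption.** We have $|g(f)\theta c|\le b\max\{\kappa(f),\chi\}$. Both $h$ and $\Psi$ are 1-Lipschitz, and $A^0\ge1/2$. So on every outcome,
$$\log A\le\log A^0+2b(\bar\kappa+\chi),\qquad-\Psi(Z(f^\star))\le\log G+b(\kappa^\star+\chi). \tag{7}$$

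**Part III: Summing over rounds.** By (6), the products of the $A_t^0$ and of the $G_t$, each divided by the product of its bounds, are nonnegative supermartingales. With probability at least $1-\delta$, both are at most $2/\delta$ at time $T$.

Since $w_{T+1}(f^\star)\le1$, we have $-\log N\le\sum_t\big(\log A_t-\Psi(Z_t(f^\star))\big)$. On the event above, (7) therefore gives
$$-\log N\le2\log\frac2\delta+\sum_t\Big[\Big(2b-\frac5{12}\Big)\bar\kappa_t-\frac7{30}\kappa_t^\star+\frac{m_t}6+3b\chi_t\Big].$$
The coefficient of $\bar\kappa_t$ is negative. Thus $\frac7{30}\sum_t\kappa_t^\star\le2\iota+\iota/6+\iota/20$, and so $\sum_t\kappa_t^\star\le10\iota$. The error norm is at most $(10\iota)^{1/s}/\theta\le600\bar C$.

Finally, $\mathsf A$ faces an environment with corruptions $\hat y_t-f^\star(x_t)$. The bound on $\mathsf H_{\delta+\delta'}$ follows from (2). ∎

### B.3 Proof of Theorem 3

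**Proof of Lemma 1.** Clearly $\mathsf C_\delta(C)\le V(C)$. Fix $u<V(C)$, and consider the following $T$-round game of perfect information. An opponent chooses $\mathcal X_t$ and $y_t$ freely. It wins if some $f\in\mathcal F$ has $\|(y_t-f(x_t))_t\|_s\le C$ and the regret computed under $f$ exceeds $u$.

By backward induction, one player has a winning strategy. The opponent's winning positions are $\sigma$-compact in the rewards, so a winning strategy for the learner could be taken measurable. That would contradict $u<V(C)$. Hence the opponent has one.

Play this strategy against any randomized learner. Some function always witnesses the win, so a fixed $f$ does so with probability at least $1/N$. By (2) with $f^\star=f$, the learner does not have guarantee $(u,\delta)$. ∎

**Proof of Lemma 2.** Let $\mathsf A$ have guarantee $(u,\delta)$ for budget $C$, and set $\pi=e^{-1-\gamma}(C/C')^s$. The new learner keeps a record of selected rounds. In round $t$ it draws $x_t$ as $\mathsf A$ would, given the record and $\mathcal X_t$. It clips $y_t$ to $[-L,L]$, which does not increase $|c_t|$ and ensures $|c_t|\le2L$. It then appends the round to the record if an independent coin $\beta_t\sim\mathrm{Bernoulli}(\pi)$ equals 1.

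*Recorded corruption.* Let $X_t=|c_t/(2L)|^s\in[0,1]$ and $a=(C/(2L))^s$. Averaging over $\beta_t$ gives $\mathbb E\,e^{(1+\gamma)\beta_tX_t}\le\exp(\pi e^{1+\gamma}X_t)$. Also $\pi e^{1+\gamma}\sum_tX_t\le a$. By Markov's inequality,
$$\mathbb P\Big(\sum_t\beta_tX_t>a\Big)\le e^{-\gamma a}=e^{-\lambda}.$$
Outside this event, the recorded corruption has norm at most $C$.

*Recorded regret.* The record is an interaction between $\mathsf A$ and the following environment. It simulates the original environment and tosses the coins privately. If $\beta_t=0$, it draws $x_t$ itself from the distribution of $\mathsf A$. If $\beta_t=1$, it passes the round to $\mathsf A$. At the end it pads the record with truthful rounds. By (2), the recorded regret is at most $u$, except with probability $\delta+e^{-\lambda}$.

*Total regret.* Apply Lemma 3(b) of Appendix D to $\beta_t$ times the regret of round $t$, divided by $2L$. Except with further probability $e^{-\lambda}$, this gives $\pi R_T\le2u+4L\lambda$. ∎

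**Proof of (a).** Let $C_\delta=B\ell^{1/q}$. Theorem 1 with $\lambda=\ell/2$ gives $\mathsf C_{\sqrt\delta}(C_\delta/3)\le\mathsf H_\delta(B)$. Since $\sqrt\delta<1/N$, Lemma 1 identifies the left side with $V(C_\delta/3)$.

Next, $\iota\le2\ell$ and $L\ell^{1/s}\le C_\delta$, so $\bar C\le4C_\delta$. Theorem 2 gives $\mathsf H_\delta(B)\le V(2400C_\delta)$.

Apply Lemma 2 with failure probability $0$, $C=C_\delta/3$, $C'=2400C_\delta$ and $\lambda=\ell$. Then $\gamma\le6^s$ and $2e^{-\lambda}<1/N$. By Lemma 1,
$$V(2400C_\delta)\lesssim V(C_\delta/3)+L\ell.$$
Both $\mathsf H_\delta(B)$ and $V(C_\delta)$ lie between $V(C_\delta/3)$ and $V(2400C_\delta)$, which proves (a).

**Proof of (b).** The first inequality is Theorem 1 with $\lambda=1$. For the second, $\bar C\le2B\iota^{1/q}$, so Theorem 2 gives $\mathsf H_{4\delta}(B)\le\mathsf C_{3\delta}(1200B\iota^{1/q})$. Apply Lemma 2 with $C=B/2$ and $\lambda=\ell$, for which $\gamma\le4^s$.

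**Proof of (c).** Gaussian noise is a special case, so only the lower bound needs proof. Let $\mathsf A$ have guarantee $(u,\delta)$ under Gaussian noise. Run it in $\mathrm{Corrupt}_2(B\sqrt\ell/3)$, privately adding $\mathcal N(0,B^2)$ noise to each reward. By conditioning on the environment's randomness, we may assume that $\mathcal X_t$ and $c_t$ are functions of the actions.

Let $Q$ be the law of what $\mathsf A$ sees. Let $P$ be the law with the same rule for decision sets but without the shifts $c_t$. Under $P$, the square of $dQ/dP$ is a mean-one exponential martingale multiplied by $\exp(\sum_tc_t^2/B^2)\le e^{\ell/9}$. By Cauchy–Schwarz,
$$Q(R_T>u)\le\sqrt{\delta e^{\ell/9}}=\delta^{4/9}<1/N.$$
Lemma 1 gives $V(B\sqrt\ell/3)\le u$. ∎

### B.4 Proof of Theorem 4

The lower bound is Theorem 1 with $\lambda=1$, since $e/11<1/4$.

For the upper bound, let $\mathsf A$ have guarantee $(u,1/4)$ in $\mathrm{Corrupt}_1(B/2)$. Put
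$$P=\lceil\log_{4/3}(2T)\rceil,\quad\lambda=\log\frac{5K(P+1)}\delta,\quad U=u+3B,\quad k=\frac{9U}B,\quad M=\frac{4B}{\sqrt\lambda},\quad S=1000\,U\sqrt\lambda.$$
We construct a learner with $R_T\le10S(P+1)$. We may assume $\lambda\le T$, since otherwise $2LT\le S$. Then $M\ge4L$ and $TL^2\le M^2\lambda$.

For a target $v\in[-L,L]$, let $\mathcal G_j=\{f\in\mathcal F:f(j)\ge v\}$ and $J=\{j:\mathcal G_j\ne\emptyset\}$.

**Part I: An action distribution from $\mathsf A$.** We claim that for every $\bar f\in[-L,L]^K$ there is a distribution $\mu$ on $[K]$ with
$$v-\langle\mu,\bar f\rangle\le\frac{2U}T+\frac{8U}B\big\langle\mu,|f-\bar f|\big\rangle\qquad\text{for all }f\in\bigcup_j\mathcal G_j. \tag{8}$$

Simulate $\mathsf A$ with rewards $\bar f(x_t)$. Let $n$ be the first time at which $\sum_{t\le n}(v-\bar f(x_t))>u+B/2$, and set $n=T$ if this threshold is never crossed. Let $\mu(x)$ be the expected number of plays of $x$ up to time $n$, divided by $\mathbb En$. Each round adds at most $2L\le2B$ to the sum, so $v-\langle\mu,\bar f\rangle\le U/\mathbb En$.

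If the threshold is crossed with probability at most $1/2$, then $\mathbb En\ge T/2$ and (8) follows.

Otherwise, fix $f\in\bigcup_j\mathcal G_j$. A crossing with $\sum_{t\le n}|f-\bar f|(x_t)\le B/2$ implies regret above $u$ under $f$. By (2), this has probability at most $1/4$. Hence $\mathbb En\cdot\langle\mu,|f-\bar f|\rangle\ge B/8$, and (8) follows again.

**Part II: Bets that work for a whole convex set.** Let $w$ be a distribution on $J$. Consider pairs $(\mu,(G_j)_{j\in J})$ in which $\mu$ is a distribution and, for all $x$,
$$|G_j(x)|\le k\mu(x),\qquad\sum_jw_jG_j(x)=0.$$
These pairs form a compact convex set. Against $(f_j)\in\prod_j\mathcal G_j$, give such a pair the bilinear payoff $\sum_jw_j\langle\mu+G_j,f_j\rangle$.

Given $(f_j)$, let $\bar f$ be their pointwise weighted median and take $\mu$ from (8). Let $G_j=k\mu\operatorname{sign}(f_j-\bar f)$, with ties balanced as in (4). Since $k-1\ge8U/B$, the payoff is at least
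$$\langle\mu,\bar f\rangle+(k-1)\sum_jw_j\big\langle\mu,|f_j-\bar f|\big\rangle\ge v-2U/T.$$
By the minimax theorem, a single pair achieves this against all $(f_j)$. For that pair, define
$$g_j=G_j/\mu\ \text{ on the support of }\mu,\qquad b_j=\min_{f\in\mathcal G_j}\langle\mu+G_j,f\rangle,\qquad\bar b=\sum_jw_jb_j.$$
Then $\bar b\ge v-2U/T$, $|g_j|\le k$ and $|\bar b-b_j|\le4kL$.

**Part III: Reaching a feasible target.** The *routine for $v$* starts with $w$ uniform on $J$. In each round it computes the pair of Part II, plays $x_t\sim\mu$, and sets
$$\tilde y_t=M\psi(y_t/M),\qquad\zeta_t(j)=\bar b-b_j+g_j(x_t)\tilde y_t,\qquad w_j\leftarrow w_j\Big(1+\frac{\zeta_t(j)}{4kM}\Big).$$
Here $\sum_jw_j\zeta_t(j)=0$ and $|\zeta_t(j)|\le2kM$, so $w$ remains a distribution. We suppress the time index on $\mu$, $g_j$, $b_j$ and $\bar b$. All sums below run over an arbitrary initial segment of the routine.

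Let $e_t=\eta_t/M$. Then $\sum\mathbb E_t\rho(e_t)\le(B/M)^p\le\lambda$. By Lemma 3(a), $\sum\psi(e_t)^2\le3\lambda$ except with probability $e^{-\lambda}$. By (13), $|\tilde y_t-f^\star(x_t)-M\psi(e_t)|\le M\psi(e_t)^2$. So for any sequence $\gamma_t\in[-1,1]$ determined before $\eta_t$, Lemma 3(c) gives
$$\sum\gamma_t\big(\tilde y_t-f^\star(x_t)\big)\le5M\lambda \tag{9}$$
except with further probability $e^{-\lambda}$.

Let $j^\star$ be an optimal action, let $v^\star=f^\star(j^\star)$, and suppose $v\le v^\star$. Then $f^\star\in\mathcal G_{j^\star}$. We have $|\zeta_t(j^\star)|\le k(5L+M|\psi(e_t)|)$. Using $w_{j^\star}\le1$ and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,
$$\sum\zeta_t(j^\star)\le4kM\lambda+\frac k{4M}\big(50TL^2+6M^2\lambda\big)\le18kM\lambda.$$

Let $X_t=(1+g_{j^\star}(x_t))f^\star(x_t)$. Then $|X_t|\le2kL$, and the mean of $X_t$ over $x_t\sim\mu$ is at least $b_{j^\star}$. The maximal Azuma inequality gives $\sum(b_{j^\star}-X_t)\le2kL\sqrt{2T\lambda}\le3kM\lambda$, except with probability $e^{-\lambda}$. Finally,
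$$\bar b-f^\star(x_t)=\zeta_t(j^\star)+(b_{j^\star}-X_t)-g_{j^\star}(x_t)\big(\tilde y_t-f^\star(x_t)\big).$$
Summing, and using (9) with $\gamma_t=-g_{j^\star}(x_t)/k$, we bound the *shortfall*:
$$\sum\big(v-f^\star(x_t)\big)\le2U+26kM\lambda\le S. \tag{10}$$

For any $v$, (9) with $\gamma_t=\pm1$ shows that the *observed shortfall* $\sum(v-\tilde y_t)$ is within $S/2$ of the true one. Each run of the routine uses at most five events. Over $P+1$ runs, all of them hold with probability at least $1-\delta$.

**Part IV: Searching for $v^\star$.** Maintain an interval that contains $v^\star$, initially $[-L,L]$. In each of $P$ phases, let $W$ be its width and $v$ its midpoint. Run the routine for $n=\lceil12S/W\rceil$ rounds, aborting if $J$ is empty or the observed shortfall exceeds $2S$.

- If the run aborts, then $v>v^\star$ by (10). Move the upper endpoint to $v$.
- Otherwise the true shortfall is at most $3S$, so $v^\star\ge v-W/4$. Move the lower endpoint to $v-W/4$.

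In either case the width is multiplied by at most $3/4$. The true shortfall of a phase is at most $2S+S/2+2L\le3S$, so its regret is at most $3S+nW/2\le10S$.

After $P$ phases the width is at most $L/T$. If rounds remain, run the routine with $v$ equal to the lower endpoint. By (10), this adds regret at most $S+L$. ∎

### B.5 Proofs of Corollaries 1 and 2

**Corollary 1, upper bound.** In $\mathrm{Corrupt}_s(C)$, keep all $f$ with $\sum_{i<t}|f(x_i)-y_i|^s\le C^s$. Choose a surviving $f_t$ and an action $x_t$ that jointly maximize $f_t(x_t)$. Since $f^\star$ survives, the regret of round $t$ is at most $a_t=(f_t-f^\star)(x_t)$. Also $\sum_{i<t}|(f_t-f^\star)(x_i)|^s\le(2C)^s$.

Fix $\epsilon\ge L/T$, and process the rounds with $a_t>\epsilon$ in order. Put $x_t$ in the first bucket on which $f_t-f^\star$ has $\ell_2$ norm at most $\epsilon$. Each bucket is $\epsilon$-independent, so it has at most $d$ points. On every skipped bucket, $f_t-f^\star$ has $\ell_s$ norm above $\epsilon d^{-(1/2-1/s)_+}$. Hence
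$$\#\{t:a_t>\epsilon\}\le d+(A/\epsilon)^s,\qquad A=2Cd^{\max\{1/2,\,1/s\}}.$$
Integrate over $\epsilon\in[L/T,2L]$, using $\min\{T,(A/\epsilon)^s\}\le T^{1-1/s}A/\epsilon$. This gives
$$V(C)\le L+2Ld+AT^{1-1/s}\log(2T).$$
Theorem 2 and (2), with budget $600\bar C$, finish the proof.

**Corollary 1, lower bound.** Let $C=B\ell^{1/q}/3$. Take $d$ arms and $f_j(x)=\Delta\mathbf 1\{x=j\}$, where $\Delta=\min\{L,\,C(d/(2T))^{1/s}\}$. Report $0$ in every round.

At least half of the arms are played at most $2T/d$ times. So for some $j$, this happens with probability at least $1/2$. On that event, under $f_j$, the corruption is at most $C$ and the regret is at least $\Delta T/2$. By (2), $\mathsf C_{\sqrt\delta}(C)\ge\Delta T/2$. Apply Theorem 1 with $\lambda=\ell/2$. An independent sequence cannot repeat an arm, so the eluder dimension is at most $d$. ∎

**Corollary 2, upper bound.** Algorithm 1 can compute its prediction $\hat y_t(x)$ for every $x\in\mathcal X_t$ before acting. For $\gamma>0$, inverse gap weighting (Foster and Rakhlin, 2020) gives a distribution $\mu$, depending only on $\hat y_t$ and $\gamma$, such that for every $f$,
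$$\mathbb E_{x\sim\mu}\big[\max\nolimits_{\mathcal X_t}f-f(x)\big]\le2K/\gamma+\gamma\,\mathbb E_{x\sim\mu}(\hat y_t(x)-f(x))^2.$$
By Theorem 2, the realized squared errors sum to at most $1200L\bar C$. Apply Lemma 3(a) to the regrets and Lemma 3(b) to the squared errors. With probability at least $1-3\delta$,
$$R_T\lesssim KT/\gamma+\gamma L\bar C+L\ell.$$
Optimize $\gamma$. The last term is absorbed if $\ell\le T$. Otherwise the trivial bound $2LT$ suffices.

**Corollary 2, lower bound.** Let $C=\sqrt{\Lambda\ell}/3$ and $m=\lfloor\sqrt{LT/(KC)}\rfloor$. Take $m$ contexts, each with one safe action of mean $0$ and $K-1$ risky actions. Under $f_0$, every risky action has mean $-L$. For each risky action $j$, let $f_j$ differ from $f_0$ only in that $f_j(j)=L$.

Cycle through the contexts and report $f_0$ to a deterministic learner.

- If it plays every risky action more than $C/(2L)$ times, its regret under $f_0$ is at least $m(K-1)C/2$.
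- Otherwise some $f_j$ is within the budget, and the regret under $f_j$ is at least $L\lfloor T/m\rfloor-C/2$.

Both quantities are at least $\sqrt{KTLC}/8$. Theorem 1 and Lemma 1 give $\mathsf H_\delta(\sqrt\Lambda)\ge V(C)\ge\sqrt{KTLC}/8$. ∎

## C Proof for an Unknown Moment Budget

We prove Theorem 5. Note that $\iota'\ge1$ and that $M_t$ is nondecreasing.

**Part I: A deterministic bound.** We claim that for every $f$, every $n$ and every level $M\ge M_n$,
$$\sum_{t\le n}g_t(f)\psi(\xi_t/M)\le30\iota'. \tag{11}$$

Consider the rounds $t\le n$ in which $M_t$ equals a given level $M'$. Over these rounds, step 1 gives $\sum\psi(\xi_t/M')^2\le12\iota'+1\le13\iota'$. By (4), the weights keep total mass 1. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,
$$\sum g_t(f)\psi(\xi_t/M')\le2\log N+\tfrac12\cdot13\iota'\le8.5\iota'.$$
The levels up to $M$ sum to at most $2M$. Therefore $\sum_{t\le n}g_t(f)M_t\psi(\xi_t/M_t)\le17M\iota'$.

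It remains to change the clipping level from $M_t$ to $M$. We have
$$\sum_{t\le n}\big|M\psi(\xi_t/M)-M_t\psi(\xi_t/M_t)\big|=\int_0^M\#\{t\le n:M_t\le a<|\xi_t|\}\,da.$$
Fix $a$, and let $t_0$ be the last round counted. Every earlier counted round has $|\xi_t|>M_{t_0}$, so it contributes 1 to the sum in step 1 at time $t_0$. The count is thus at most $12\iota'+1$, and the integral is at most $13M\iota'$. This proves (11).

**Part II: A sufficiently high level is never exceeded.** Fix a level $M\ge128L$, and set
$$e_t=\frac{\eta_t}M,\qquad D_t=\frac{f^\star(x_t)-\hat y_t}M,\qquad H_n(M)=\sum_{t\le n}\Big(\mathbb E_t\rho(e_t)+\frac{|c_t|}M\Big).$$
Then $|D_t|\le1/64$ and $\xi_t/M=D_t+e_t+c_t/M$.

Apply Lemma 3(a) and (c). Except with probability $2e^{-\iota'}$, every $n$ with $H_n(M)\le\iota'$ satisfies
$$\sum_{t\le n}\Big(\psi(e_t)^2+\frac{|c_t|}M\Big)\le3\iota',\qquad\sum_{t\le n}\Big(-g_t(f^\star)\psi(e_t)+\frac{|c_t|}M\Big)\le2\iota'.$$

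Suppose that such an $n$ has $M_n\le M$. By (13) and $g_t(f^\star)D_t=|D_t|$,
$$g_t(f^\star)\psi(\xi_t/M)\ge|D_t|+g_t(f^\star)\psi(e_t)-\frac{\psi(e_t)^2}{16}-\frac{|c_t|}M.$$
Summing and using (11) gives $\sum_{t\le n}|D_t|\le33\iota'$. Since $|\psi|$ is subadditive,
$$\sum_{t\le n}\psi(\xi_t/M)^2\le3\sum_{t\le n}\Big(D_t^2+\psi(e_t)^2+\frac{|c_t|}M\Big)\le3\Big(\frac{33}{64}+3\Big)\iota'\le12\iota'.$$
Hence $M_{n+1}\le M$. Since $M_1=L$ and $H_n(M)$ is nondecreasing in $n$, induction shows that
$$H_n(M)\le\iota'\quad\Longrightarrow\quad\sum_{t\le n}|\hat y_t-f^\star(x_t)|\le33M\iota'. \tag{12}$$

**Part III: Choosing the level.** The conclusion of (12) is trivial for $M>LT$. There are at most $\log_2(2T)$ other levels. So with probability at least $1-\delta$, (12) holds for all levels $M\ge128L$.

Given $n$ and $p$, let
$$M'=\max\Big\{\Big(\frac2{\iota'}\sum_{t\le n}\mathbb E_t|\eta_t|^p\Big)^{1/p},\ \frac2{\iota'}\sum_{t\le n}|c_t|\Big\}.$$
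Since $\rho(z)\le|z|^p$, every $M\ge M'$ has $H_n(M)\le\iota'$. The smallest level that is at least $\max\{M',128L\}$ is at most $\max\{2M',128L\}$. Substituting it in (12) proves the theorem. ∎

## D Auxiliary Proofs

Let $|D|\le1/2$. The difference $\psi(e+D)-\psi(e)$ lies between $0$ and $D$, and it equals $D$ when $|e|\le1/2$. Therefore
$$|\psi(e+D)-\psi(e)-D|\le4|D|\,\psi(e)^2. \tag{13}$$

**Lemma 3.** Let $X_t\in[0,1]$ be adapted, with conditional means $m_t$. Let $\mathbb E_te_t=0$, and let $\gamma_t\in[-1,1]$ be determined before $e_t$. For $\lambda>0$, each of the following holds with probability at least $1-e^{-\lambda}$, simultaneously for all $n$.

(a) $\sum_{t\le n}X_t\le2\sum_{t\le n}m_t+\lambda$.

(b) $\sum_{t\le n}m_t\le2\sum_{t\le n}X_t+2\lambda$.

(c) $\sum_{t\le n}\gamma_t\psi(e_t)\le\sum_{t\le n}\mathbb E_t\rho(e_t)+\lambda$.

**Proof.** Ville's inequality states that a nonnegative supermartingale started at 1 ever exceeds $e^\lambda$ with probability at most $e^{-\lambda}$. Parts (a) and (b) follow from it, since $e^z\le1+2z$ and $e^{-z}\le1-z/2$ on $[0,1]$.

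For (c), the zero mean gives $|\mathbb E_t\psi(e_t)|\le\mathbb E_t(|e_t|-1)_+$. Since $e^z\le1+z+z^2$ on $[-1,1]$,
$$\mathbb E_t\exp(\gamma_t\psi(e_t))\le1+\mathbb E_t\big[(|e_t|-1)_++\psi(e_t)^2\big]=1+\mathbb E_t\rho(e_t).$$
Ville's inequality applies again. ∎
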